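# The Dynamics of Learning: A Proof by Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Couillet (2018) determined the high-dimensional test and training errors of a linear classifier trained by gradient flow on a two-class Gaussian mixture. We give a short, self-contained proof of their theorems that relies on no limit theorem for random matrices. After orthogonal changes of basis, each Taylor coefficient of the trajectory depends on finitely many sample averages. The law of large numbers then shows that the weight vector itself approaches a deterministic trajectory, from which both errors are read off.

## 1. Introduction

Linear networks trained by gradient descent already display overfitting, a best stopping time and sensitivity to initialization (Advani & Saxe, 2017). For two Gaussian classes, Liao & Couillet (2018) described these effects exactly: when dimension and sample size grow proportionally, the misclassification rates at each time approach explicit contour integrals.

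Their proof (see also Couillet & Liao, 2022) writes the trajectory as a Cauchy integral of a random resolvent and removes the signal by a rank-two Woodbury identity. Each resulting bilinear form is estimated through deterministic equivalents. The limit is then taken under the integral using Vitali's theorem and the spectrum confinement theorem of Bai & Silverstein (1998). Bodin & Macris (2021; 2022) developed the resolvent method for richer models. Dynamical mean-field theory offers another route, which reaches nonlinear dynamics (Mignacco et al., 2020) but requires much longer proofs (Celentano et al., 2021; Bosch, 2026).

In this article we change coordinates instead. Apart from an independent Gaussian matrix, the problem involves only three vectors: the empirical class mean, the initialization and the true class mean. We place them in the first three coordinates and make the matrix block bidiagonal. Each block converges by the law of large numbers, and the dynamics split into three decoupled chains. Taylor's inequality is enough to pass to the limit. No random resolvent is estimated, and neither the Marčenko–Pastur theorem nor a bound on the largest eigenvalue is needed. The same coordinates also yield the training formula, whose proof is omitted in the original article.

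The reduction itself is classical. Bidiagonalization is due to Golub & Kahan (1965), and its Gaussian forms to Trotter (1984), Silverstein (1985) and Dumitriu & Edelman (2002). Bloemendal & Virág (2016) introduced a band version that leaves a finite-rank spike in the corner, and ours is a block variant of theirs. The closest work on algorithms is that of Deift & Trogdon (2019) and Paquette & Trogdon (2020), who study conjugate gradients through the limiting operator called $J_0$ below. Related ideas appear in Noiry & Rouault (2020), for spiked spectral measures, and in Lu (2021), for simulating dynamics. Our contribution is to apply the reduction to the three vectors at once and so obtain the theorems of Liao and Couillet directly.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-ones vector of $\mathbb R^n$, and $e=(1,0,0,\dots)\in\ell^2$. We set $Q(x)={\rm P}(\mathcal N(0,1)>x)$. We write $u\simeq v$ if $\|u-v\|\to0$ almost surely as $n\to\infty$; both sides may depend on $n$. Contours are simple, closed and positively oriented.

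Section 2 sets up the model and Section 3 collects two elementary tools. Section 4 performs the change of coordinates and states the results, which are discussed in Section 5. Section 6 concludes, and the Supplementary Material completes the proofs.

## 2. Problem Statement

The training set consists of independent vectors $x_i=y_i\mu+z_i\in\mathbb R^p$, $1\le i\le n$, with $z_i\sim\mathcal N(0,I_p)$. Class $\mathcal C_1$ has $n_1$ samples and label $y_i=-1$. Class $\mathcal C_2$ has $n_2$ samples and label $y_i=1$. With $X=[x_1,\dots,x_n]$, put
$$S=\tfrac1nXX^{\sf T},\qquad b=\tfrac1nXy .$$
Gradient flow at rate $\alpha>0$ on the loss $\frac1{2n}\|y-X^{\sf T}w\|^2$ is the equation $\dot w=\alpha(b-Sw)$. Started from $w_0$, it has the solution
$$w(t)=e^{-\alpha tS}w_0+\int_0^{\alpha t}e^{-\tau S}b\,d\tau=f_t(S)w_0+h_t(S)b, \tag{1}$$
where
$$f_t(z)=e^{-\alpha tz},\qquad h_t(z)=\frac{1-f_t(z)}z$$
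are entire functions. Formula (1) covers $p<n$, $p=n$ and $p>n$ alike. A point $x$ is classified by the sign of $w(t)^{\sf T}x$.

## 3. Preliminaries

### 3.1 Law of large numbers

The problems for different $n$ may be coupled in any way. We therefore use the law of large numbers in the form of Hsu & Robbins (1947), whose short proof is recalled in Section A.2.

**Lemma 1 (Complete Convergence).** *Let $\mathbb E\xi^2<\infty$, and let $A_n$ be the mean of $N$ independent copies of $\xi$, where $N/n$ has a limit in $(0,\infty)$. Then $\sum_n{\rm P}(|A_n-\mathbb E\xi|>\varepsilon)<\infty$ for every $\varepsilon>0$. In particular, $A_n\simeq\mathbb E\xi$.*

### 3.2 A deterministic chain

Fix $c>0$ and put $\lambda_\pm=(1\pm\sqrt c)^2$. For nonreal $z$, let $m(z)$ be the unique root of the Marčenko–Pastur equation
$$cz\,m^2+(z+c-1)\,m+1=0 \tag{2}$$
with $\Im z\cdot\Im m(z)>0$. It is extended by continuity to the real points of the contours below.

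Let $B$ be the operator on $\ell^2$ with $1$ on the diagonal, $\sqrt c$ just below it, and zeros elsewhere. For $\theta\ge0$, define
$$J_\theta=BB^{\sf T}+\theta ee^{\sf T}=\begin{bmatrix}1+\theta&\sqrt c&&\\ \sqrt c&1+c&\sqrt c&\\ &\sqrt c&1+c&\ddots\\ &&\ddots&\ddots\end{bmatrix}.$$
Its spectrum lies in $[0,\lambda_++\theta]$. Put $m_\theta(z)=e^{\sf T}(J_\theta-z)^{-1}e$.

Deleting the first row and column of $J_\theta$ leaves $J_c$, so the Schur complement formula gives
$$1/m_\theta=1+\theta-z-c\,m_c . \tag{3}$$
Hence $m_\theta=m_0/(1+\theta m_0)$. Inserting the resulting value of $m_c$ into (3) at $\theta=0$ gives $1/m_0=-z+1/(1+cm_0)$, which is (2). Since $J_0$ is self-adjoint, $\Im z\cdot\Im m_0>0$, and so $m_0=m$.

Let $\varphi$ be entire and let $\gamma$ enclose the spectra of $J_0$ and $J_\theta$. Cauchy's formula now reads
$$e^{\sf T}\varphi(J_\theta)e=-\frac1{2\pi i}\oint_\gamma\frac{\varphi\,m}{1+\theta m}\,dz,\qquad \theta\,e^{\sf T}\varphi(J_\theta)e=\frac1{2\pi i}\oint_\gamma\frac{\varphi}{1+\theta m}\,dz. \tag{4}$$
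The second identity follows from the first because $\oint_\gamma\varphi\,dz=0$.

## 4. Generalization and Training Performance over Time

We work under the hypotheses of Liao & Couillet (2018).

**Assumption 1 (Growth Rate).** As $n\to\infty$, we have $p/n\to c\in(0,\infty)$, $n_a/n\to c_a\in(0,1)$ for $a=1,2$, and $\|\mu\|=O(1)$.

**Assumption 2 (Random Initialization).** The vector $w_0$ is independent of $X$. The entries of $\sqrt p\,w_0$ are independent copies of a centered random variable with variance $\sigma^2>0$ and finite fourth moment.

Throughout,
$$r=\|\mu\|^2,\qquad \beta=r+c .$$
The number $r$ may vanish, and it need not converge with $n$.

### 4.1 Generalization performance

Given $X$ and $w_0$, a fresh point $\hat x$ of either class is misclassified with probability $Q(\mu^{\sf T}w(t)/\|w(t)\|)$. This quantity does not depend on the orthonormal basis, so we are free to choose one. We repeatedly use the fact that a matrix of i.i.d. centered Gaussians keeps its law when multiplied by an independent orthogonal matrix.

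**Rotating the samples.** The columns of $\tilde X=X\,{\rm diag}(y)$ are i.i.d. $\mathcal N(\mu,I_p)$. As in Helmert's transformation, fix an orthogonal matrix $[\mathbf 1/\sqrt n,\ H]$. Then
$$\tfrac1{\sqrt n}\tilde X\,[\mathbf 1/\sqrt n,\ H]=[b,\ G],\qquad b=\mu+g,\qquad S=bb^{\sf T}+GG^{\sf T}, \tag{5}$$
where $[g,G]$ has i.i.d. $\mathcal N(0,1/n)$ entries. In particular, $G$ is independent of $(b,w_0)$.

Lemma 1 gives $\|g\|^2\simeq c$ and $\|w_0\|^2\simeq\sigma^2$. The cross terms $\mu^{\sf T}g$, $\mu^{\sf T}w_0$ and $g^{\sf T}w_0$ have fourth moments $O(n^{-2})$, so they tend to zero almost surely. Therefore
$$[b,w_0,\mu]^{\sf T}[b,w_0,\mu]\simeq\begin{bmatrix}\beta&0&r\\0&\sigma^2&0\\r&0&r\end{bmatrix}. \tag{6}$$

**Rotating the features.** All triangular matrices below are $3\times3$ with nonnegative diagonal. By QR factorization, rotate $\mathbb R^p$ so that $[b,w_0,\mu]$ becomes an upper triangular matrix $R$ above zeros. This rotation is independent of $G$, so $G$ remains i.i.d. Gaussian. Now apply two operations to $G$.

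1. Multiply on the right by an orthogonal matrix, chosen from the first three rows only, so that these rows become $[D_1,0]$ with $D_1$ lower triangular. The other rows remain i.i.d. Gaussian.
2. Multiply those other rows on the left by an orthogonal matrix, chosen from their first three columns only, so that these columns become an upper triangular $C_1$ above zeros.

The submatrix outside the first three rows and columns is again i.i.d. Gaussian. Repeat the two operations on it, and continue as long as at least six rows and six columns remain. The blocks already produced are not disturbed. We obtain orthogonal matrices $U$ and $O$ with
$$U\,[\,b,w_0,\mu\mid GO\,]=\left[\begin{array}{c|cccc}R&D_1&&&\\ &C_1&D_2&&\\ &&C_2&D_3&\\ &&&\ddots&\ddots\end{array}\right], \tag{7}$$
apart from an unreduced lower right corner whose position tends to infinity with $n$.

The matrix $R^{\sf T}R$ is the left side of (6). The matrices $D_jD_j^{\sf T}$ and $C_j^{\sf T}C_j$ are Gram matrices of three independent vectors with i.i.d. $\mathcal N(0,1/n)$ entries, of lengths $n+2-3j$ and $p-3j$ respectively. By Lemma 1 they tend to $I_3$ and $cI_3$. Taking Cholesky factors gives, for each fixed $j$,
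$$R\simeq\begin{bmatrix}\sqrt\beta&0&r/\sqrt\beta\\0&\sigma&0\\0&0&\sqrt{rc/\beta}\end{bmatrix},\qquad D_j\simeq I_3,\qquad C_j\simeq\sqrt c\,I_3 . \tag{8}$$
Small values of $r$ cause no difficulty: the Cholesky formulas divide only by the first two diagonal entries, which stay away from zero.

From now on we use the coordinates given by $U$, keeping the names $b,w_0,\mu,S,w(t)$. Pad vectors with zeros and sort their coordinates by index modulo $3$, so that $\mathbb R^p\subset\ell^2\oplus\ell^2\oplus\ell^2$. Replacing each block of (7) by its value in (8) turns $b,w_0,\mu$ and $S$ into
$$\begin{gathered}\bar b=(\sqrt\beta\,e,\,0,\,0),\qquad \bar w_0=(0,\,\sigma e,\,0),\qquad \bar\mu=\Big(\tfrac r{\sqrt\beta}\,e,\ 0,\ \sqrt{\tfrac{rc}\beta}\,e\Big),\\ \bar S=J_\beta\oplus J_0\oplus J_0 .\end{gathered} \tag{9}$$
The same replacement is valid in (1).

**Proposition 1 (Limiting Trajectory).** *Under Assumptions 1 and 2, let*
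$$\bar w(t)=f_t(\bar S)\bar w_0+h_t(\bar S)\bar b=\big(\sqrt\beta\,h_t(J_\beta)e,\ \ \sigma f_t(J_0)e,\ \ 0\big). \tag{10}$$
*Then $w(t)\simeq\bar w(t)$ and $Sw(t)\simeq\bar S\bar w(t)$, uniformly on each interval $0\le t\le T$.*

Evaluating $\bar\mu^{\sf T}\bar w(t)$ and $\|\bar w(t)\|^2$ by (4) gives the main theorem of Liao and Couillet.

**Theorem 1 (Generalization Performance).** *Under Assumptions 1 and 2, almost surely and uniformly on each interval $0\le t\le T$,*
$$\begin{aligned}{\rm P}(w(t)^{\sf T}\hat x>0\mid\hat x\in\mathcal C_1)-Q\big(E/\sqrt V\big)&\to0,\\ {\rm P}(w(t)^{\sf T}\hat x<0\mid\hat x\in\mathcal C_2)-Q\big(E/\sqrt V\big)&\to0,\end{aligned}$$
*where*
$$\begin{aligned}E&=-\frac1{2\pi i}\oint_\gamma\frac{1-f_t(z)}z\,\frac{\|\mu\|^2m(z)}{(\|\mu\|^2+c)m(z)+1}\,dz,\\ V&=\frac1{2\pi i}\oint_\gamma\left[\frac{z^{-2}(1-f_t(z))^2}{(\|\mu\|^2+c)m(z)+1}-\sigma^2f_t^2(z)m(z)\right]dz .\end{aligned}$$
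*Here $\gamma$ is any contour enclosing the origin and the eigenvalues of $S$, at distance at least some fixed $\delta>0$ from these eigenvalues.*

The margin $\delta$ is implicit in the original statement, and serves only to keep $\gamma$ clear of the singularities of the integrands. The proof shows that, for large $n$, all such contours give the same deterministic values as any contour around $[0,\lambda_++\beta]$.

### 4.2 Training performance

Since $w(t)$ depends on the training points, the Gaussian shape of the training margins $y_ix_i^{\sf T}w(t)$ needs a justification. By (5), in the original coordinates, the vector of margins is
$$\tilde X^{\sf T}w(t)=\big(b^{\sf T}w(t)\big)\mathbf 1+\sqrt n\,HG^{\sf T}w(t). \tag{11}$$
The flow depends on $G$ only through $GG^{\sf T}$, so the last term points in a uniformly random direction of $\mathbf 1^\perp$. This leads to the second theorem. Its probabilities refer to a point drawn uniformly from the training samples of the given class.

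**Theorem 2 (Training Performance).** *In the setting of Theorem 1, for each $t\ge0$, almost surely,*
$$\begin{aligned}{\rm P}(w(t)^{\sf T}x_i>0\mid x_i\in\mathcal C_1)-Q\big(E_*/\sqrt{V_*-E_*^2}\big)&\to0,\\ {\rm P}(w(t)^{\sf T}x_i<0\mid x_i\in\mathcal C_2)-Q\big(E_*/\sqrt{V_*-E_*^2}\big)&\to0,\end{aligned}$$
*where*
$$\begin{aligned}E_*&=\frac1{2\pi i}\oint_\gamma\frac{1-f_t(z)}z\,\frac{dz}{(\|\mu\|^2+c)m(z)+1},\\ V_*&=\frac1{2\pi i}\oint_\gamma\left[\frac{z^{-1}(1-f_t(z))^2}{(\|\mu\|^2+c)m(z)+1}-\sigma^2f_t^2(z)\,z\,m(z)\right]dz .\end{aligned}$$

By exchangeability within a class and bounded convergence, the same formula gives the probability, over all the randomness, that a specified training point is misclassified.

The real-integral forms of Liao and Couillet follow as well. Let $\nu$ and $\rho$ be the spectral measures of $J_0$ and $J_\beta$ at $e$. Then
$$\begin{aligned}E&=r\int h_t\,d\rho,& V&=\beta\int h_t^2\,d\rho+\sigma^2\int f_t^2\,d\nu,\\ E_*&=\beta\int h_t\,d\rho,& V_*&=\beta\int xh_t^2\,d\rho+\sigma^2\int xf_t^2\,d\nu .\end{aligned} \tag{12}$$
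The measure $\nu$ has Stieltjes transform $m$, so it is the Marčenko–Pastur law. For $r>0$ and $\lambda_s=1+c+r+c/r$, Section A.3 shows that
$$r\rho(dx)=\frac{\sqrt{(x-\lambda_-)(\lambda_+-x)}}{2\pi(\lambda_s-x)}\,1_{(\lambda_-,\lambda_+)}(x)\,dx+\frac{\max(r^2-c,0)}r\,\delta_{\lambda_s}(dx). \tag{13}$$

## 5. Discussions

Each chain in (10) has its own role. The first carries what is learned from the data, and the second carries what remains of the initialization. The third holds the part of $\mu$ orthogonal to the empirical mean, and the flow never enters it.

**Remark 1 (Optimal Generalization Performance).** Only the first component of $\bar\mu$, which has norm $r/\sqrt\beta$, contributes to $E=\bar\mu^{\sf T}\bar w(t)$. Hence $E/\sqrt V\le\|\mu\|^2/\sqrt{\|\mu\|^2+c}$. This explains geometrically the bound in Remark 1 of Liao & Couillet (2018).

**Remark 2 (Scope of the Argument).** The law of $w_0$ enters only through (6), so any initialization independent of the data and satisfying (6) is allowed. In contrast, the rotations rely on the isotropic Gaussian noise assumed in the theorems. For other noise distributions or general covariances, the resolvent method remains the more flexible tool.

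## 6. Conclusion

In a suitable basis, gradient flow on a two-class Gaussian mixture approaches a deterministic flow on three chains. The learning curves of Liao and Couillet are determined by inner products along this flow, and their contour integrals are Cauchy's formula for an explicit tridiagonal operator. The only probabilistic inputs are rotation invariance and the law of large numbers.

---

# Supplementary Material

## A. Proofs

### A.1 Proofs of Proposition 1 and Theorems 1 and 2

**Proof of Proposition 1.** Work on the probability-one event where (8) holds for every $j$. Let $v$ be one of $b,w_0,Sb,Sw_0$, and let $\bar v$ be its barred counterpart.

By (7), $v$ is supported on the first two blocks of three coordinates, and each multiplication by $S$ extends the support by at most one block. So for fixed $k$ and large $n$, only the first $3(k+2)$ coordinates of $S^kv$ can be nonzero. Each of them is a fixed polynomial in the entries of finitely many blocks of (7). The right sides of (8) are bounded, and therefore
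$$S^kv\simeq\bar S^k\bar v\qquad\text{for every }k\ge0 .$$

For $x\ge0$, Taylor's inequality gives $|e^{-x}-\sum_{j<k}(-x)^j/j!|\le x^k/k!$. By the spectral theorem, for every bounded positive semidefinite $A$ and every $\tau\ge0$,
$$\Big\|e^{-\tau A}u-\sum_{j<k}\frac{(-\tau)^j}{j!}A^ju\Big\|\le\frac{\tau^k}{k!}\,\|A^ku\| .$$
Apply this to $(A,u)=(S,v)$ and to $(\bar S,\bar v)$. If $K$ bounds the deterministic norms $\|\bar S\|$ and $\|\bar v\|$ for all $n$, we obtain
$$\limsup_{n\to\infty}\ \sup_{0\le\tau\le\alpha T}\big\|e^{-\tau S}v-e^{-\tau\bar S}\bar v\big\|\le\frac{2K(\alpha TK)^k}{k!}.$$
Letting $k\to\infty$ shows that the left side is zero. Substituting into (1), and into (1) multiplied by $S$, proves both claims. ∎

**Proof of Theorem 1.** First let $\gamma$ be any contour enclosing the spectrum of $\bar S$. By Proposition 1, (9) and (4), uniformly for $t\le T$,
$$\begin{aligned}\mu^{\sf T}w(t)&\simeq r\,e^{\sf T}h_t(J_\beta)e=E,\\ \|w(t)\|^2&\simeq\beta\,e^{\sf T}h_t^2(J_\beta)e+\sigma^2e^{\sf T}f_t^2(J_0)e=V .\end{aligned}$$
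Here $E$ is bounded and $V\ge\sigma^2\exp(-2\alpha T\lambda_+)>0$. Hence $Q(\mu^{\sf T}w(t)/\|w(t)\|)\simeq Q(E/\sqrt V)$, as claimed.

It remains to check that the contours in the statement enclose the spectrum of $\bar S$ for large $n$. Otherwise, along a subsequence, some $\lambda_n$ in this spectrum is at distance at least $\delta$ from all eigenvalues of $S$. Pass to a further subsequence on which $r$ and $\lambda_n$ converge. Then $\bar S$ converges in norm to some $\bar S_\infty$, whose spectrum contains $\lambda=\lim\lambda_n$. Choose a finitely supported unit vector $u$ with $\|(\bar S_\infty-\lambda)u\|<\delta$. By (7) and (8), $\|(S-\lambda_n)u\|<\delta$ for large $n$, a contradiction. ∎

**Proof of Theorem 2.** Write $w=w(t)$ and $s=\|G^{\sf T}w\|$, with $G$ as in (5). Proposition 1 and (4) give
$$\begin{aligned}b^{\sf T}w&\simeq\beta\,e^{\sf T}h_t(J_\beta)e=E_*,\\ w^{\sf T}Sw&\simeq\beta\,e^{\sf T}J_\beta h_t^2(J_\beta)e+\sigma^2e^{\sf T}J_0f_t^2(J_0)e=V_* .\end{aligned}$$
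Thus $s^2\simeq V_*-E_*^2$. This quantity stays away from zero, since $\bar S-\bar b\bar b^{\sf T}=J_0\oplus J_0\oplus J_0$ implies
$$V_*-E_*^2\ \ge\ \sigma^2e^{\sf T}J_0f_t^2(J_0)e\ \ge\ \sigma^2\exp(-2\alpha t\lambda_+).$$

Multiplying $G$ on the right by a fixed orthogonal matrix changes neither $w$ nor the law of $(b,w_0,G)$. So the law of $G^{\sf T}w$ is rotation invariant. By (11), the margins are therefore
$$y_ix_i^{\sf T}w=b^{\sf T}w+s\,\zeta_i,$$
with $\zeta$ uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. (If $s=0$, draw $\zeta$ independently.) Equivalently, $\zeta$ has the law of $(\eta-\hat\eta\mathbf 1)/\hat s$, where $\eta\sim\mathcal N(0,I_n)$, $\hat\eta=\frac1n\sum_i\eta_i$ and $\hat s^2=\frac1n\sum_i\eta_i^2-\hat\eta^2$.

Let $F_n(x)$ be the fraction of indices in class $\mathcal C_a$ with $\zeta_i<-x$. It has the law of the fraction with $\eta_i<\hat\eta-x\hat s$. Fix $x$ and $\varepsilon>0$. By Lemma 1, outside events of summable probability:

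- the threshold $\hat\eta-x\hat s$ is within $\varepsilon$ of $-x$;
- the fractions with $\eta_i<-x\pm\varepsilon$ are within $\varepsilon$ of $Q(x\mp\varepsilon)$.

Hence $\sum_n{\rm P}(|F_n(x)-Q(x)|>2\varepsilon)<\infty$. So almost surely $F_n\to Q$ at every rational point. The convergence is then uniform, because $F_n$ is monotone and $1-Q$ is a continuous distribution function. The misclassified fraction of the class is thus
$$F_n(b^{\sf T}w/s)\simeq Q\big(E_*/\sqrt{V_*-E_*^2}\big).\qquad∎$$

### A.2 Proof of Lemma 1

Let $\xi'=\xi1_{\{|\xi|\le n\}}$, and let $A_n'$ be the corresponding truncated mean. Below, $C$ denotes constants independent of $n$. We have $\mathbb E\xi'\to\mathbb E\xi$ and
$$\sum_n{\rm P}(A_n\ne A_n')\le C\sum_nn\,{\rm P}(|\xi|>n)\le C\,\mathbb E\xi^2 .$$
Expanding the fourth power gives $\mathbb E(A_n'-\mathbb E\xi')^4\le C(n^{-3}\mathbb E\xi'^4+n^{-2})$. This is summable, because
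$$\sum_nn^{-3}\,\mathbb E\xi'^4=\mathbb E\Big[\xi^4\sum_{n\ge\max(1,|\xi|)}n^{-3}\Big]\le C\,\mathbb E\xi^2 .$$
Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### A.3 Derivation of (12) and (13)

This section is not needed for Theorems 1 and 2. Formulas (12) restate the operator expressions of Section A.1.

For (13), put $k=m_c$. By (3),
$$ck^2-(1+c-z)k+1=0,\qquad m_\beta=\frac k{1+rk}.$$
The function $k$ extends continuously from the upper half-plane to the real axis, and it is real outside $(\lambda_-,\lambda_+)$. For $x$ inside this interval,
$$|k|^2=\frac1c,\qquad \Re k=\frac{1+c-x}{2c},\qquad \Im k=\frac{\sqrt{(x-\lambda_-)(\lambda_+-x)}}{2c},$$
and so $|1+rk|^2=r(\lambda_s-x)/c$. The quadratic equation shows that $1+rk$ can vanish only at $z=\lambda_s$. Stieltjes inversion, applied to $\Im m_\beta=\Im k/|1+rk|^2$, now gives (13) away from $\lambda_s$.

Finally, the sequences solving $J_\beta v=\lambda_sv$ are the multiples of $(1,q,q^2,\dots)$, where $q=\sqrt c/r$. This sequence belongs to $\ell^2$ exactly when $q<1$. Therefore $\rho(\{\lambda_s\})=\max(1-q^2,0)$, which gives the atom in (13). ∎
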